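# The Price of Opportunity Fairness Under Random Coloring: Every Distribution, Individual Weights, and Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Price of Fairness (PoF) of opportunity-fair allocations when an adversary chooses the allocation problem and agents are then assigned to $C$ groups independently, according to a distribution $p$. Castera et al. computed the worst case for unweighted matroids as a function of the largest group share $\pi$, and left individual weights open. We strengthen their theorem in three ways. First, we find the exact worst case $\Phi(p)$ for unweighted matroids for every distribution $p$. It can be smaller than their bound by a factor of order $C$. Second, we find the exact worst case as a function of $\pi$ for weighted matroids, and also for arbitrary weighted downward-closed constraints. Both values are at most $C+1-1/\pi$. Third, for every $p$, the worst case is at most $2\Phi(p)$ for weighted matroids and at most $4\Phi(p)$ for arbitrary constraints, and neither constant can be lowered. With weights, fairness is free in the worst case only when all groups have the same share.

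## 1 Introduction

A planner who assigns jobs, grants or housing may be required to treat demographic groups evenly. *Opportunity fairness*, introduced by Castera, Garrido-Lucero, Loiseau, Mauras, Molina and Perchet [6], asks that all groups obtain the same fraction of what they could obtain alone. Its cost is measured by the *Price of Fairness* [2, 5], the ratio of the best welfare to the best fair welfare.

The central result of [6] concerns a **semi-random model**. An adversary picks a matroid whose rank is linear in the number of agents, and each agent joins group $c$ with probability $p_c$. Theorem 4.8 of [6] gives the worst-case limiting PoF over all such matroids and all $p$ with $\max_c p_c=\pi$. This value is at most $\max\{1,C-1/\pi\}$, so fairness is free when $\pi\le 1/(C-1)$.

That theorem has two restrictions. It sees only the largest group, although a planner usually knows all the shares. It also needs equal weights and a matroid constraint, because its proof relies on a polymatroid description of the feasible allocations. This description fails when agents have individual weights, a case left open in [6, Section 5]. We address both restrictions.

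**Contributions.**

1. *Every distribution:* For unweighted matroids, we give the exact worst-case PoF $\Phi(p)$ in closed form (Theorem 4.1). The upper bound has a finite-size version and does not need linear rank.
2. *Weights and general constraints:* We determine the exact worst case as a function of $\pi$ for weighted matroids and for all weighted downward-closed constraints (Theorem 4.3). When $1/\pi$ is an integer less than $C$, both exceed the unweighted value by exactly one.
3. *Sharp comparison:* For every $p$, weights multiply the worst case by at most $2$. Dropping the matroid assumption as well multiplies it by at most $4$. Both constants are optimal (Theorem 4.5).

In all three classes, the order of magnitude of the loss is therefore governed by the number and size of the *small* groups. Related work is discussed in Appendix A.

## 2 Model

### 2.1 Weighted Markets and Opportunity Fairness

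A **market** is a triple $(E,\mathcal I,w)$. Here $E$ is a finite set of agents, $\mathcal I\subseteq 2^E$ is a nonempty family closed under taking subsets, and $w_e\in(0,1]$ is the weight of agent $e$. Put
$$f(X)=\max\{w(S):S\subseteq X,\ S\in\mathcal I\},\qquad N=f(E).$$
We consider three nested classes of markets:

- $\mathrm{mat}$: matroids with unit weights, as in [6];
- $\mathrm{wmat}$: matroids with arbitrary weights;
- $\mathrm{all}$: all markets, including knapsack constraints and matroid intersections.

Given groups $E_1,\dots,E_C$ partitioning $E$, with $C\ge2$, let $x(S)=(w(S\cap E_c))_{c\in[C]}$. The set of fractional allocations is $M=\operatorname{conv}\{x(S):S\in\mathcal I\}$. It is downward closed in $\mathbb R_+^C$, since any group can be deleted from a feasible set. Write $r(\Lambda)=f(\bigcup_{c\in\Lambda}E_c)$, $r(c)=f(E_c)$ and $\mathbf r=(r(c))_c$.

**Definition 2.1.** An allocation is **opportunity fair** if it is a multiple of $\mathbf r$. With $t^*=\max\{t:t\mathbf r\in M\}$, the **Price of Fairness** is
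$$\mathrm{PoF}=\frac{N}{t^*\sum_c r(c)}.$$

For unweighted matroids, Corollary 3.3 of [6] states that
$$\mathrm{PoF}=\frac{N}{\sum_c r(c)}\max_{\emptyset\ne\Lambda\subseteq[C]}\frac{\sum_{c\in\Lambda}r(c)}{r(\Lambda)}.\tag{1}$$

### 2.2 Random Coloring

Each agent independently joins group $c$ with probability $p_c$. Throughout,
$$0<p_1\le\dots\le p_C=\pi,\qquad P_j=p_1+\dots+p_j,\qquad p(\Lambda)=\sum_{c\in\Lambda}p_c.$$

**Definition 2.2.** For a class $\mathcal C$, the **worst-case price** $W_{\mathcal C}(p)$ is the infimum of all $V$ such that $\Pr(\mathrm{PoF}>V)\to0$ along every sequence of markets in $\mathcal C$ with $N\to\infty$.

Thus $1\le W_{\mathrm{mat}}\le W_{\mathrm{wmat}}\le W_{\mathrm{all}}$. We assume no relation between $N$ and $|E|$.

## 3 Sampling Structure and PoF Certificates

Let $E(s)$ contain each agent independently with probability $s$. The **sampling curve** of a market is $R(s)=\mathbb E f(E(s))/N$. Put $R_c=R(p_c)$ and $Z=\sum_cR_c$.

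**Lemma 3.1.** The curve $R$ is non-decreasing, $R(0)=0$, $R(1)=1$, and $R(s)/s$ is non-increasing. In particular, $p_c\le R_c\le1$ and $1\le R_C/\pi\le Z\le C$. For weighted matroids, $R$ is concave.

Define
$$\rho_a(s)=a+(1-a)s,\qquad a_c=\frac{R_c-p_c}{1-p_c}\in[0,1],$$
so that $R_c=\rho_{a_c}(p_c)$. If $R$ is concave, then $a_1\le\dots\le a_C$, because $1-a_c$ is the slope of the chord from $(p_c,R_c)$ to $(1,1)$. When $a_c>0$, write $\omega_c=(1-a_c)/a_c$.

The next proposition reduces upper bounds on the PoF to inequalities about $R$.

**Proposition 3.2.** Fix $p$ and $V\ge1$. Then $W_{\mathcal C}(p)\le V$ if every market of $\mathcal C$ satisfies the corresponding condition below.

**(a)** For $\mathcal C=\mathrm{mat}$: for all $\Lambda\subseteq[C]$,
$$\sum_{c\in\Lambda}R_c\le VZ\,R(p(\Lambda)).$$

**(b)** For $\mathcal C=\mathrm{all}$: for some $\lambda\ge0$,
$$\lambda+\sum_c\Big(1-\frac{\lambda p_c}{R_c}\Big)_+\le VZ.$$

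**(c)** For $\mathcal C=\mathrm{wmat}$: with $t=1/(VZ)$ and $\Lambda=\{c:tR_c>p_c\}$,
$$tZ+\sum_{c\in\Lambda}(tR_c-p_c)\,\omega_c\le1.$$

In cases (a) and (b), every $\varepsilon\in(0,1)$ moreover satisfies
$$\Pr\Big(\mathrm{PoF}>\frac{1+\varepsilon}{(1-\varepsilon)^2}\,V\Big)\le 6C\,e^{-\varepsilon^2p_1N/3}.\tag{2}$$

*Proof sketch.* Part (a) follows from (1) and concentration. For (b), we mix a global optimum with the optima of the individual groups. For (c), we keep part of an optimal basis, at a different rate in each group, and complete it with agents of one randomly chosen group. Both statements of this section are proved in Appendix B.1. ∎

Lower bounds come from a dual certificate. If $\theta\in\mathbb R_+^C$ and $\theta\cdot x(S)\le\kappa$ for all $S\in\mathcal I$, then $t^*\,\theta\cdot\mathbf r\le\kappa$. Hence
$$\mathrm{PoF}\ge\frac{N\;\theta\cdot\mathbf r}{\kappa\sum_c r(c)}.\tag{3}$$

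## 4 Bounding the Price of Fairness

### 4.1 Price of Fairness for Every Distribution

For $j\in[C]$ and $0<s\le j/C$, define
$$\Psi(j,s)=\begin{cases}\left(\dfrac{j-s}{\sqrt{(j-Cs)(1-s)}+\sqrt{(j-1)(C-1)s}}\right)^2&\text{if }s<\dfrac{j-1}{C-1},\\[3mm]1&\text{otherwise,}\end{cases}$$
and let $\Phi(p)=\max_{j\in[C]}\Psi(j,P_j)$.

**Theorem 4.1.** For every $p$,
$$W_{\mathrm{mat}}(p)=\Phi(p).$$
Every unweighted matroid satisfies (2) with $V=\Phi(p)$. Partition matroids of linear rank give the matching lower bound.

*Proof sketch.* The binding set in (1) can be taken to consist of the $j$ smallest groups. Replacing $R$ by its tangent at $P_j$ can only increase the resulting ratio. This leaves a one-variable problem with value $\Psi(j,P_j)$. See Appendices B.2 and B.3. ∎

**Corollary 4.2.** Let $L(p)=\max_{j\in[C]} j/(1+\sqrt{CP_j})^2$. Then
$$L(p)\le\Phi(p)\le\min\Big\{L(p)+2,\ \frac1{Cp_1}\Big\}.$$
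Moreover, $\Phi(p)=1$ if and only if $\pi\le1/(C-1)$.

**Remark.** The function $\Psi$ is non-increasing in $s$, and $P_j\ge(1-(C-j)\pi)_+$. Maximizing $\Phi$ at fixed $\pi$ gives $\max_j\Psi(j,(1-(C-j)\pi)_+)$, where $\Psi(j,0)=j$. This is the formula of [6], whose function $\psi_j(q)$ equals $\Psi(j,jq)$. We read its argument as $q=(1-(C-j)\pi)/j$, as in their proof.

The gain can be large. Let $C\ge3$, give one group share $1/2$, and split the rest equally. The bound of [6] is $C-2$, whereas Corollary 4.2 gives $\Phi(p)<2$.

### 4.2 Weighted Price of Fairness

For $\pi\in[1/C,1)$, put
$$m=\lceil1/\pi\rceil-1,\qquad\delta=1-m\pi\in(0,\pi],\qquad k=C-m-1\ge0.$$
Define
$$h(a)=\frac{\rho_a(\delta)+a\big(k+m\rho_a(\pi)\big)}{(1+ma)\,\rho_a(\delta)},\qquad H(\pi)=\max\Big\{k+1,\ \max_{a\in[0,1]}h(a)\Big\},$$
$$G(\pi)=\max_{u\in[\delta,\pi]}\frac{k+2-\delta/u}{m\pi+u}.$$
The last maximum is attained at the point of $[\delta,\pi]$ closest to $\big(\delta+\sqrt{\delta^2+(k+2)\delta(1-\delta)}\big)/(k+2)$.

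**Theorem 4.3.** For every $C\ge2$ and $\pi\in[1/C,1)$,
$$\sup_{p:\,p_C=\pi}W_{\mathrm{wmat}}(p)=H(\pi),\qquad\sup_{p:\,p_C=\pi}W_{\mathrm{all}}(p)=G(\pi).$$
The first value is approached by uniform matroids with at most three distinct weights. The second is approached by markets with unit weights. Furthermore,
$$C+1-\lceil1/\pi\rceil\le H(\pi)\le G(\pi)\le C+1-1/\pi.$$

*Proof sketch.* We check conditions (b) and (c) of Proposition 3.2. A concavity argument for (b), and summation by parts for (c), reduce the problem to $k$ vanishing groups, one group of share $\delta$, and $m$ groups of share $\pi$. Certificates of the form (3) match the resulting bounds. See Appendix B.4. ∎

The three classes differ. For $C=3$ and $\pi=2/5$, their worst cases are $1$, about $1.127$, and $5/4$. In particular, the no-loss guarantee of [6] does not survive weights. It fails at every non-uniform distribution.

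**Corollary 4.4.** If $p$ is uniform, then $W_{\mathrm{all}}(p)=1$. Otherwise, $W_{\mathrm{wmat}}(p)>1$.

### 4.3 Comparing the Three Classes

Theorem 4.3 maximizes over distributions. The next result holds for each distribution separately.

**Theorem 4.5.** For every $C\ge 2$ and every $p$,
$$\Phi(p)\le W_{\mathrm{wmat}}(p)\le2\,\Phi(p),\qquad\Phi(p)\le W_{\mathrm{all}}(p)\le4\,\Phi(p).$$
Neither $2$ nor $4$ can be replaced by a smaller absolute constant.

*Proof sketch.* The value $\Phi(p)$ gives a linear lower bound on the partial sums $P_j$. We insert it into conditions (b) and (c) by summation by parts. See Appendix B.5. ∎

By Corollary 4.2, the worst case in each class lies between $L(p)$ and $4L(p)+8$. It is also at most $4/(Cp_1)$. If every group has at least a fixed fraction of the average share, the loss is therefore bounded independently of $C$, whatever the constraints and weights.

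## 5 Conclusions and Limitations

We determined the semi-random price of opportunity fairness for every distribution on unweighted matroids. We also determined it for every largest share $\pi$ on weighted matroids and on general constraints. For a prescribed distribution, the last two classes are settled only up to the sharp factors $2$ and $4$, and their exact values remain open. As in [6], allocations are fractional and group membership is independent of the market. Our results also require the optimal welfare to be large compared with any single weight.

## A Further Related Works

**Opportunity fairness:** The notion goes back to the Kalai–Smorodinsky solution [8], and the closest work is [6]. We take from it the model, formula (1), and the reduction of the unweighted problem to a concave sampling curve. Its extremal curves have a single kink, as do those of Theorem 4.1, and its extremal distributions also use vanishing groups. The observation that a fixed optimum is split proportionally by a random coloring appears there in the discussion of proportional fairness.

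**The Price of Fairness:** Bertsimas et al. [2] and Cao et al. [7] bound the price of proportional and max-min fairness over deterministic convex utility sets. Their bounds depend on the number of players and their maximum utilities, and their model has no random coloring. Work on fair matroid optimization, such as [9], concerns approximation algorithms.

**Random subsets:** Balcan and Harvey [1] approximate the rank of a random set by a concave function of its size. We use concavity of the multilinear extension [4] and concentration of self-bounding functions [3]. The application of the latter to fractionally subadditive functions such as $f$ is explained in [10].

## B Missing Proofs

We repeatedly use **summation by parts**: if $\sum_{c\le i}p_c\ge\sum_{c\le i}p'_c$ for all $i\le j$, and $g_1\ge\dots\ge g_j\ge0$, then
$$\sum_{c\le j}p_cg_c\ge\sum_{c\le j}p'_cg_c.\tag{4}$$

### B.1 Proofs of Lemma 3.1 and Proposition 3.2

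*Proof of Lemma 3.1.* Monotonicity and the endpoint values are clear. For $s<s'$, obtain $E(s)$ by keeping each agent of $E(s')$ with probability $s/s'$. An optimal subset of $E(s')$ keeps this fraction of its weight in expectation, so $R(s)\ge(s/s')R(s')$. The quantity $Z=\sum_cp_c(R_c/p_c)$ is an average of ratios that are all at least $R_C/\pi\ge1$.

For a weighted matroid, $f$ is monotone submodular. Hence $\mathbb Ef(X)$, viewed as a function of the independent inclusion probabilities of $X$, is concave along every nonnegative direction [4]. This gives concavity of $R$. ∎

*Proof of Proposition 3.2.*

**Concentration.** Let $S$ be optimal in $X$. Then $0\le f(X)-f(X\setminus e)\le w_e\mathbf 1\{e\in S\}\le1$, and these differences sum to at most $f(X)$. So $f$ is self-bounding.

For a self-bounding function $Y$ of independent variables, [3] bounds the probability of a deviation $v$ from the mean, in either direction, by $\exp(-v^2/(2\mathbb EY+2v/3))$. Thus, if $X$ has independent inclusions, $\mu\ge\mathbb Ef(X)$ and $\varepsilon\le1$, then
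$$\Pr\big(|f(X)-\mathbb Ef(X)|>\varepsilon\mu\big)\le2e^{-\varepsilon^2\mu/3}.\tag{5}$$

Fix an optimal set $B$ before coloring. Consider the event that, for all nonempty $\Lambda$ and all $c$,
$$|r(\Lambda)-NR(p(\Lambda))|\le\varepsilon NR(p(\Lambda)),\qquad w(B\cap E_c)\ge(1-\varepsilon)p_cN.\tag{6}$$
Put $\xi=e^{-\varepsilon^2p_1N/3}$. We may assume $C\xi\le1$, since otherwise (2) is trivial. As $R(p(\Lambda))\ge|\Lambda|p_1$, event (6) fails with probability at most $2((1+\xi)^C-1)+2C\xi\le6C\xi$.

**(a)** Substituting (6) into (1) gives (2).

**(b)** Put $\mu_c=(1-\lambda p_c/R_c)_+$, and let $\mathbf e_c$ be the $c$-th unit vector. The set $M$ contains $0$, $x(B)$ and each $r(c)\mathbf e_c$. By the hypothesis, it therefore contains
$$\frac1{VZ}\Big(\lambda x(B)+\sum_c\mu_c\,r(c)\mathbf e_c\Big).$$
On (6), coordinate $c$ of the bracket is at least
$$\frac{1-\varepsilon}{1+\varepsilon}\Big(\frac{\lambda p_c}{R_c}+\mu_c\Big)r(c)\ge\frac{1-\varepsilon}{1+\varepsilon}\,r(c).$$
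Hence $t^*\ge(1-\varepsilon)/((1+\varepsilon)VZ)$. Also $\sum_cr(c)\ge(1-\varepsilon)NZ$, which gives (2).

**(c)** Since $t\le1$, we have $a_c>0$ for $c\in\Lambda$. Define
$$y_c=\min\{1,tR_c/p_c\},\qquad q=\sum_cy_cp_c,\qquad s_c=\begin{cases}(tR_c-p_c)/a_c&c\in\Lambda,\\0&c\notin\Lambda.\end{cases}$$
Then $y_cp_c+a_cs_c=tR_c$, and the hypothesis says exactly that $q+\sum_cs_c\le1$.

Order $E$ by non-increasing weight, with fixed tie-breaking, and take $B$ to be the greedy basis. Form $T\subseteq B$ by keeping each agent of $B\cap E_c$ independently with probability $y_c$. For $c\in\Lambda$, let $S_c$ be the greedy optimum of $X_c=T\cup E_c$. No element of $B$ is spanned by earlier elements, so $T\subseteq S_c$. Therefore
$$x(S_c)=x(T)+\big(f(X_c)-w(T)\big)\mathbf e_c.$$

Because $y_c=1$, the set $X_c$ contains agents independently, with probability $q\ge p_c$ in $B$ and probability $p_c$ outside $B$. Let the probability on $B$ vary from $p_c$ to $1$. The expectation of $f$ is concave in this probability and goes from $NR_c$ to $N$. It lies above its chord, so
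$$\mathbb Ef(X_c)\ge N\rho_{a_c}(q)=N\big(q+a_c(1-q)\big).$$
We also have $\mathbb Ew(T)=qN$ and $\mathbb Ew(T\cap E_c)=y_cp_cN$. By (5), with probability tending to one, all these variables are within $\varepsilon N$ of their means.

Now choose $S_c$ with probability $s_c/(1-q)$ for each $c\in\Lambda$, and choose $T$ otherwise. This is well defined, since $q<1$ when $\Lambda\neq\emptyset$. The resulting point of $M$ has coordinate $c$ at least
$$N(y_cp_c+a_cs_c-3\varepsilon)=N(tR_c-3\varepsilon).$$
The bound $tR_c\ge p_1/(VC)$ is independent of the market, and $\varepsilon$ is arbitrary. Together with (6), this gives $t^*\ge(1-o(1))t$ and $\mathrm{PoF}\le V+o(1)$ in probability. ∎

### B.2 A technical lemma and the proof of Corollary 4.2

For $z\ge0$, put
$$F_{j,s}(z)=\frac{(1+z)(s+jz)}{(1+Cz)(s+z)}.$$

**Lemma B.1.** For $0<s\le j/C$, we have $\sup_{z\ge0}F_{j,s}(z)=\Psi(j,s)$. For $V\ge1$, the inequality $\Psi(j,s)\le V$ is equivalent to
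$$j+s\le V(1+Cs)+2\sqrt{s(V-1)(VC-j)}.\tag{7}$$

*Proof.* Let $V_0$ be the supremum. Since $F_{j,s}(0)=1$, we have $V_0\ge1$. For $V\ge1$, the inequality $V_0\le V$ means that
$$(VC-j)z^2+\big(V(1+Cs)-j-s\big)z+(V-1)s\ge0\quad\text{for all }z\ge0.$$
The outer coefficients are nonnegative, so this is equivalent to (7). Taking $V=1$ shows that $V_0=1$ exactly when $s\ge(j-1)/(C-1)$.

Otherwise, (7) fails on $[1,V_0)$ and is an equality at $V_0$. Hence
$$\Delta(V)=\big(j+s-V(1+Cs)\big)^2-4s(V-1)(VC-j)$$
is positive on $[1,V_0)$ and vanishes at $V_0$. Put $X=\sqrt{(j-Cs)(1-s)}$ and $Y=\sqrt{(j-1)(C-1)s}$. Expanding gives $X^2-Y^2=(j-s)(1-Cs)$ and
$$\Delta(V)/V^2=(j-s)^2V^{-2}-2(X^2+Y^2)V^{-1}+(1-Cs)^2.$$
As a quadratic in $1/V$, this has roots $(X\pm Y)^2/(j-s)^2$. It is positive immediately to the right of $1/V_0$, so $1/V_0$ is the larger root. Thus $V_0=\Psi(j,s)$. ∎

*Proof of Corollary 4.2.* We have
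$$\sup_z\frac{z}{(1+Cz)(s+z)}=\frac1{(1+\sqrt{Cs})^2}$$
and
$$\frac{jz}{(1+Cz)(s+z)}\le F_{j,s}(z)\le1+\frac{jz(1+z)}{(1+Cz)(s+z)}\le2+\frac{jz}{(1+Cz)(s+z)}.$$
This proves $L\le\Phi\le L+2$.

Next, $(1+z)/(s+z)\le1/s$ and $(s+jz)/(1+Cz)\le j/C$. So $\Psi(j,P_j)\le j/(CP_j)\le1/(Cp_1)$.

Finally, $\Phi(p)=1$ means that $P_j\ge(j-1)/(C-1)$ for all $j$. The case $j=C-1$ is the condition $\pi\le1/(C-1)$. It implies the other cases because $P_j\ge1-(C-j)\pi$. ∎

### B.3 Proof of Theorem 4.1

**Upper bound.** We check Proposition 3.2(a) with $V=\Phi(p)$.

Let $K$ be the piecewise linear function with $K(0)=0$ and $K(P_j)=\sum_{c\le j}R_c$. Its slopes $R_c/p_c$ are non-increasing, so $\sum_{c\in\Lambda}R_c\le K(p(\Lambda))$ for every $\Lambda$. Since $R$ is concave, it suffices to prove $K\le VZR$ at the points $P_j$. The case $j=C$ is immediate.

Fix $j<C$ and put $s=P_j$. Let $\tau(v)=\alpha v+\beta$ be a supporting line of $R$ at $s$, so that $\alpha,\beta\ge0$. Let $\widetilde R$ equal $R$ on $[0,s]$ and $\tau$ on $[s,1]$.

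The difference $D=\widetilde R-R$ is convex and nonnegative, with $D(0)=0$. Thus $D(p_c)\le p_cD(1)$, and
$$\widetilde Z:=\sum_c\widetilde R(p_c)\le Z+D(1)\le Z(1+D(1))=Z\tau(1).$$

The ratio $\widetilde R/\tau$ is at most $1$ and is non-decreasing on $(0,1]$. Indeed, it equals $1$ on $[s,1]$. If $v<s$ and $v'=\mu v+(1-\mu)s$ with $\mu\in[0,1]$, then
$$R(v')\ge\mu R(v)+(1-\mu)\tau(s)\ge\frac{R(v)}{\tau(v)}\,\tau(v').$$
The first $j$ groups therefore have the smallest ratios, which gives
$$\frac{\sum_{c\le j}R_c}{\widetilde Z}\le\frac{\sum_{c\le j}\tau(p_c)}{\sum_c\tau(p_c)}=\frac{\alpha s+\beta j}{\alpha+\beta C}.$$
Combining these bounds,
$$\frac{\sum_{c\le j}R_c}{Z\,R(s)}\le\frac{(\alpha+\beta)(\alpha s+\beta j)}{(\alpha+\beta C)(\alpha s+\beta)}\le\Psi(j,s).$$
The last step holds because the middle term is $F_{j,s}(\beta/\alpha)$, or its limit at infinity when $\alpha=0$.

**Lower bound.** Fix $z>0$. Take the direct sum of a free matroid on $n$ agents and a uniform matroid of rank $\lfloor zn\rfloor$ on $\lceil zn/p_1\rceil$ agents. By the law of large numbers, $r(\Lambda)/n\to p(\Lambda)+z$ for every nonempty $\Lambda$. Formula (1) with $\Lambda=[j]$ gives $W_{\mathrm{mat}}(p)\ge F_{j,P_j}(z)$. Take the supremum over $z$ and $j$. ∎

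### B.4 Proofs of Theorem 4.3 and Corollary 4.4

Let $p'=(0,\dots,0,\delta,\pi,\dots,\pi)$, with $k$ zeros and $m$ entries $\pi$ after $\delta$. Its partial sums are $(1-(C-j)\pi)_+\le P_j$. We will also use $\rho_a(\delta)+m\rho_a(\pi)=1+ma$.

**Upper bound for general markets.** Write $G=G(\pi)$, and note that $G\ge k+1\ge1$ by taking $u=\delta$. Choose $\lambda=R_C/\pi\ge1$ and put $u_c=R_c/\lambda$. Lemma 3.1 gives $p_c\le u_c\le\pi$. Condition (b) becomes
$$\lambda+C-\sum_cp_c/u_c\le G\lambda\sum_cu_c.$$
Since $\lambda\ge1$ and $C-\sum_cp_c/u_c\ge0$, it suffices to prove
$$\sum_c\big(p_c/u_c+Gu_c\big)\ge C+1.\tag{8}$$

Define $g(v)=\min_{u\in[v,\pi]}(v/u+Gu)$ for $0<v\le\pi$, and $g(0)=0$. Substituting $u=(1-\mu)v+\mu\pi$ with $\mu\in[0,1]$ expresses $g$ on $(0,\pi]$ as a minimum of nonnegative concave functions. So $g$ is concave on $[0,\pi]$.

The minimum of $\sum_cg(v_c)$ over $\{v\in[0,\pi]^C:\sum_cv_c=1\}$ is attained at a vertex, and every vertex is a permutation of $p'$. For some $u\in[\delta,\pi]$, the left side of (8) is therefore at least
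$$m\,g(\pi)+g(\delta)=m+\delta/u+G(m\pi+u)\ge m+k+2=C+1.$$

**Upper bound for weighted matroids.** We check (c) with $V=H=H(\pi)$. For any $V\ge1$, the set $\Lambda$ in (c) has the form $[j]$ with $0\le j<C$. This is because $R_c/p_c$ is non-increasing and $tR_C/\pi\le tZ\le1$.

For $a>0$ and $\omega=(1-a)/a$, we have the identity
$$(t\rho_a(v)-v)\,\omega=t(1-a)(1-v)-(1-t)v\omega.\tag{9}$$
The coefficient of $-v$ is $t(1-a)+(1-t)\omega$, which is nonnegative and non-increasing in $a$. Since the $a_c$ are non-decreasing, (4) gives
$$\sum_{c\le j}(tR_c-p_c)\omega_c\le\sum_{c\le j}\big(t\rho_{a_c}(p'_c)-p'_c\big)\omega_c.$$
On the right, each term with $c\le k$ equals $t(1-a_c)\le t$. Each term with $c\ge k+2$ is nonpositive, because $t\rho_{a_c}(\pi)\le tR_C\le\pi$.

If $j\le k$, the left side of (c) is thus at most $t(Z+k)\le(1+k)/H\le1$.

If $j\ge k+1$, put $a=a_{k+1}>0$ and $\omega=\omega_{k+1}$. Applying (4) to the sequence $1-a_c$ gives
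$$Z\ge\sum_c\rho_{a_c}(p'_c)\ge\rho_a(\delta)+m\rho_a(\pi)=1+ma.$$
The left side of (c) is then at most
$$t\big(Z+k+\rho_a(\delta)\omega\big)-\delta\omega\le\frac1H\Big(1+\frac{k+\rho_a(\delta)\omega}{1+ma}\Big)-\delta\omega=\frac{h(a)}H(1+\delta\omega)-\delta\omega\le1.$$
The equality uses $1+\delta\omega=\rho_a(\delta)/a$.

**Lower bounds.** Take a small $\varepsilon>0$, and put $\eta=\sqrt\varepsilon$ and $\delta'=\delta-k\varepsilon$. Use $k$ *small* groups of share $\varepsilon$, one *middle* group of share $\delta'$, and $m$ *large* groups of share $\pi$. In each construction $N=n$. We round sizes to integers, divide weights of sets by $n$, and let $n\to\infty$ using the law of large numbers. The symbol $o(1)$ then refers to $\varepsilon\to0$. The *score* of an agent $e\in E_c$ is $\theta_cw_e$.

*The value $k+1$.* Take a uniform matroid of rank $n$, with $n$ agents of weight $1$ and $n/\varepsilon$ agents of weight $\eta$. Then $r(c)=\rho_\eta(p_c)$. Let $\theta_c=1/\eta$ on small groups and $\theta_c=1$ elsewhere.

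Only the unit-weight agents of small groups have score above $1$, and their total score is $k\varepsilon/\eta=o(1)$. So we may take $\kappa=1+o(1)$. Also $\theta\cdot\mathbf r=k+1+o(1)$ and $\sum_cr(c)=1+o(1)$. Now (3) gives $k+1-o(1)$.

*The value $h(a)$, for $a\in(0,1]$.* Add $n/\delta'$ agents of weight $a$ to the previous matroid, keeping its rank $n$. Small groups now have $r(c)=\eta(1+o(1))$, and the others have $r(c)=\rho_a(p_c)$. Let $\theta_c$ be $a/\eta$, $1$ and $a$ on small, middle and large groups respectively.

The agents of small groups with weight $1$ or $a$ have total score $o(1)$. The unit-weight agents of the middle group have mass $\delta'$ and score $1$. All other scores are at most $a$. Hence
$$\kappa=\rho_a(\delta)+o(1),\qquad\theta\cdot\mathbf r=ka+\rho_a(\delta)+ma\rho_a(\pi)+o(1),\qquad\sum_cr(c)=1+ma+o(1).$$
Now (3) gives $h(a)-o(1)$. The remaining value $h(0)=1$ is trivial.

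*The value $G(\pi)$.* Fix $u\in[\delta,\pi]$ and use unit weights. Create three disjoint pools, with (size, capacity) equal to
$$(n,\ n),\qquad(un/\delta',\ un),\qquad(\eta n/\varepsilon,\ \eta n).$$
A set is feasible if it lies in one pool and respects that pool's capacity. For small $\varepsilon$, the small, middle and large groups have $r(c)=\eta$, $u$ and $\pi$ respectively. Give them
$$\theta_c=\frac1\eta,\qquad\frac1u,\qquad\frac{1-\delta/u}{m\pi}.$$
These values are non-increasing, since $\eta\le u$ and $u-\delta\le m\pi$.

The first pool has total score $1+o(1)$. In the second pool, small groups contribute $o(1)$ and the other agents of a feasible set contribute at most $u/u=1$. In the third pool, a feasible set has score at most $\eta/\eta=1$. So $\kappa=1+o(1)$. Moreover, $\theta\cdot\mathbf r=k+2-\delta/u$ and $\sum_cr(c)=m\pi+u+o(1)$. Apply (3) and maximize over $u$.

**The final inequalities.** By definition, $H\ge k+1=C+1-\lceil1/\pi\rceil$. Inclusion of the classes gives $H\le G$. Since $m\pi+u\ge1$, we have $G\le k+2-\delta/\pi=C+1-1/\pi$. ∎

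*Proof of Corollary 4.4.* For uniform $p$, Theorem 4.3 gives $W_{\mathrm{all}}(p)\le C+1-C=1$.

Otherwise $Cp_1<1$. Fix $a\in(0,1)$. Take a uniform matroid of rank $n$, with $n$ agents of weight $1$ and $\lceil n/p_1\rceil$ agents of weight $a$. After dividing by $n$, we have $r(c)\to\rho_a(p_c)$, and these limits sum to $Z=1+(C-1)a$. For $\theta=(1,a,\dots,a)$ we may take $\kappa\to\rho_a(p_1)$. By (3),
$$W_{\mathrm{wmat}}(p)\ge\frac{\rho_a(p_1)+a(Z-\rho_a(p_1))}{\rho_a(p_1)Z}=1+\frac{a(1-a)(1-Cp_1)}{\rho_a(p_1)Z}>1.\qquad∎$$

### B.5 Proof of Theorem 4.5

The lower bounds follow from Theorem 4.1. For the upper bounds, put $A=2\Phi(p)\ge2$.

**A linear bound on $P_j$.** Apply (7) with $V=\Phi(p)$ and $s=P_j$, and bound the square-root term by $(V-1)+s(VC-j)$. This gives $j\le A-1+(AC-j-1)P_j$. If $j\ge A-1$, then $AC-j-1\le A(C-1)$. Hence, for every $j$,
$$P_j\ge\frac{(j-A+1)_+}{A(C-1)}.$$

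Suppose that $D:=j-A+1>0$. For a sequence $g$, let $\bar g$ denote the average of $v\mapsto g_{\lceil v\rceil}$ over the interval $(A-1,j]$. If $g$ is nonnegative and non-increasing, (4) yields
$$\sum_{c\le j}p_cg_c\ge\frac{D\,\bar g}{A(C-1)}.\tag{10}$$

**General markets.** We check (b) with $V=2A$ and $\lambda=AZ$. The set $\{c:\lambda p_c<R_c\}$ has the form $[j]$. With $Q=\sum_{c\le j}p_c/R_c$, condition (b) reads
$$j\le AZ+AZQ.$$
This is clear if $j\le A-1$. Otherwise, let $b$ be the average of $R_{\lceil v\rceil}$ over $(A-1,j]$. It suffices to show $A(Z-1)+AZQ\ge D$. By (10) and Jensen's inequality,
$$AZQ\ge\frac{ZD}{(C-1)b}.$$

If $b\le1/(C-1)$, this is at least $D$, as required.

Suppose $b>1/(C-1)$. Monotonicity of $R_c$ gives $Z\ge(C-A+1)b$. Also $p_c\le R_c/A$ for $c\le j$, so
$$Z-1=\sum_c(R_c-p_c)\ge(1-1/A)Db.$$
Therefore
$$A(Z-1)+AZQ\ge\frac{D(A-1)}{C-1}+\frac{D(C-A+1)}{C-1}\ge D.$$

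**Weighted matroids.** We check (c) with $V=A$. As in Appendix B.4, $\Lambda=[j]$ with $j\le C-1$. Put $Q=\sum_{c\le j}p_c\omega_c$. After using (9) and multiplying by $AZ$, condition (c) reads
$$\sum_{c\le j}(1-a_c)(1-p_c)\le(A-1)Z+(AZ-1)Q.$$
This is clear if $j\le A-1$. Otherwise $0<D\le C-A$. Let $b=\bar a\in(0,1]$. The left side is at most $A-1+D(1-b)$, so it suffices to show
$$(A-1)(Z-1)+(AZ-1)Q\ge D(1-b).\tag{11}$$

By (10) and convexity of $a\mapsto(1-a)/a$,
$$Q\ge\frac{D(1-b)}{A(C-1)b}.$$
Since the $a_c$ are non-decreasing and $j\le C-1$,
$$Z-1=\sum_ca_c(1-p_c)\ge\sum_{c<C}a_c\ge(C-A)b.$$
In particular, $AZ-1\ge A-1+A(C-A)b$.

If $b\le1/A$, then $AZ-1\ge A(C-1)b$, and the second term of (11) is already at least $D(1-b)$.

If $b>1/A$, then $b>1/C$, and so $b\ge(1-b)/(C-1)$. The two terms on the left of (11) are then at least
$$D(1-b)\,\frac{A-1}{C-1}\qquad\text{and}\qquad D(1-b)\,\frac{C-A}{C-1}.$$
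Their sum is $D(1-b)$, which proves (11).

**The constant $2$ is optimal.** Take $C=3$ and $\pi=1/2$. Every such $p$ has $\Phi(p)=1$ by Corollary 4.2, whereas $H(1/2)=2$ by Theorem 4.3.

**The constant $4$ is optimal.** Take an integer $d\ge4$ and $C=d^2$. Give $d$ small groups share $1/(Cd)$ each, and split the remaining mass equally among the other groups. Each of those has share at least $1/C$.

For $j\le d$, we have $CP_j=j/d$, and so $j/(1+\sqrt{CP_j})^2\le d/4$. For $j=d+i$, we have $CP_j\ge1+i$, and so the same quantity is at most $(d+i)/(4+i)\le d/4$. Corollary 4.2 gives $\Phi(p)\le d/4+2$.

Now use two mutually exclusive unit-weight pools as in Appendix B.4, with (size, capacity) equal to $(n,n)$ and $(dn,n/C)$. After dividing by $n$, small groups have $r(c)\to1/C$ and the others have $r(c)\to p_c$. Let $\theta$ be the indicator of the small groups. In the limit,
$$\kappa=1/C,\qquad\theta\cdot\mathbf r=d/C,\qquad\sum_cr(c)\le1+1/d.$$
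By (3),
$$\frac{W_{\mathrm{all}}(p)}{\Phi(p)}\ge\frac{d}{(1+1/d)(d/4+2)}\xrightarrow[d\to\infty]{}4.\qquad∎$$
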